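\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}

\begin{document}

\title{On the Number of Matrix--Vector Products\\ Needed for Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive spectral clustering passes several random signals through a polynomial graph filter. Its cost in matrix--vector products is the number of signals times the order of the filter. We determine how many products are needed by any method. Consider $k$ equal blocks on $n$ vertices, with a signal-to-noise ratio $\theta$ that exceeds every power of $\log n$. Consistent clustering then takes
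$\lceil(1+o(1))\log(nk)/\log\theta\rceil$
products, both in the block model with Gaussian weights and in the worst case over noise of bounded spectral norm. The upper bound also holds for the stochastic block model. It is attained, without $k$-means, by a single random signal that is amplified and folded back into an interval after each product. A variant works at a large constant signal-to-noise ratio and logarithmic degree, and finds up to $\sqrt n/\log^2n$ communities with $O(\log n)$ products in total. We show that this order is needed already for two communities.
\end{abstract}

\noindent\textbf{Keywords:} spectral methods, stochastic block model, graph filtering, query complexity

\section{Introduction}

Spectral clustering finds $k$ communities in a graph by running $k$-means on $k$ leading eigenvectors. It is consistent under the stochastic block model (SBM), even when $k$ grows with the number of vertices $n$ \cite{RCY,LR}. On a large graph the eigenvectors are computed by repeated matrix--vector products, and the number of products measures the work done on the graph. Approximating a $k$-dimensional leading eigenspace takes $\Omega(k\log n)$ products in general, when $n$ is large compared with $k$ \cite{SER}.

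Compressive methods avoid this cost. They apply a polynomial filter of order $p$ to $d$ random signals and cluster the result, using $pd$ products \cite{RM,TPGV}. Pydi and Dukkipati \cite{PD} studied the consistency of this procedure in dense block models, with $d$ of order $\log n$. They left open its computational complexity and its behavior on sparser graphs. For well-clustered graphs, Macgregor \cite{Mac} showed that $d=O(\log k)$ signals and order $p=O(\log(n/k))$ suffice. To our knowledge, this is the smallest count previously established for many communities. It is of order $\log^2n$ when $k$ is a power of $n$.

This paper asks for the least number of products over all algorithms. The answer is a sum of two logarithms:
\begin{equation}\label{law}
\frac{\log(nk)}{\log\theta}=\frac{\log(n/k)}{\log\theta}+\frac{\log k}{\frac12\log\theta},
\end{equation}
where $\theta$ is the signal-to-noise ratio. The first term is the time that the power method needs to lift one random signal above the noise. The second is the time needed to send a label to a vertex over a Gaussian channel with signal-to-noise ratio $\theta$. Compressive spectral clustering pays the first term again for every signal. With a nonlinear step between products, it has to be paid only once.

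\subsection*{Contributions}

We give an algorithm that uses one random signal and attains \eqref{law}, with $\theta$ replaced by $\theta/(C\log^2n)$ (Theorem~\ref{fold}). It works for every $k$ and for every matrix close in spectral norm to a balanced block projection. A second algorithm removes the $\log^2n$ in block models with $k\le\sqrt n/\log^2n$, at the price of a factor two (Theorem~\ref{phase}). It needs only logarithmic degree and a large constant $\theta$.

We then show that no adaptive algorithm improves on \eqref{law} when the edge weights are Gaussian, even with exact arithmetic and unlimited computation (Theorem~\ref{gauss}). This determines the complexity with its leading constant. When $\theta$ is a power of $n$, it generally determines the exact number of products (Theorem~\ref{main}). For dense unweighted graphs and finite precision, we prove a lower bound of order $\log n/\log(2+k\theta)$ (Theorem~\ref{bern}).

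Several of the ideas have precedents. Clustering from a single power iterate was proposed by Lin and Cohen \cite{LC}, and synchronization of chaotic maps has been used as a clustering heuristic \cite{ADMPS}. Conveying a real number by repeatedly magnifying its unresolved part goes back to Schalkwijk and Kailath \cite{SK}. Chen and Wornell \cite{CW} used the tent map as an analog code. Lemma~\ref{cone} is a version of the invariant cone argument of hyperbolic dynamics. The Gaussian conditioning in our lower bound, and the principle that information grows geometrically with the number of queries, are due to Simchowitz, El Alaoui and Recht \cite{SER}. Channel capacity appears as a threshold for learning Gaussian mixtures in \cite{RBO}. Theorem~\ref{bern} draws on Fisher information bounds under limited communication \cite{BHO} and on regularizing decompositions of measures \cite{GPW,El}.

\section{Preliminaries}

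\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|x\|=\|x\|_2/\sqrt n$ for the root mean square of a vector of length $n$. Logarithms are natural. The vertices are divided into blocks $S_1,\dots,S_k$, where $k\ge2$, and $z_i$ is the block of vertex $i$. Put $s=n/k$. The partition is \emph{$\kappa$-balanced} if all block sizes lie in $[s/\kappa,\kappa s]$. The orthogonal projection $P$ replaces each entry of a vector by its average over the block. If $u$ is constant on blocks, $u(a)$ is its value on $S_a$.

An algorithm outputs a partition of the vertices. Match distinct parts, possibly empty, to the blocks so that as many vertices as possible lie in the part matched to their block. The other vertices are \emph{misclustered}. We allow more than $k$ parts; keeping the $k$ largest and reassigning the rest at most doubles the error. An algorithm is \emph{consistent} if the misclustered fraction tends to zero in probability.

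\subsection{Stochastic Block Model}

We use the four-parameter model of \cite{RCY,PD}. All blocks have size $s$. Edges appear independently, with probability $q+r$ inside a block and $r$ between blocks, where $q>0$. Let $W$ be the adjacency matrix, and define
\[
\bar d=qs+rn,\qquad \theta=\frac{(qs)^2}{\bar d},\qquad M=\frac{W-r\mathbf 1\mathbf 1^T}{qs}.
\]
The parameters are taken as known, so a product with $M$ costs one product with $W$. The value $\theta=1$ is the Kesten--Stigum threshold. For $k\ll\sqrt n$ there is evidence that no efficient algorithm succeeds below it \cite{CMSW}.

The \emph{Gaussian block model} is the weighted analogue. Its blocks also have size $s$, and
\[
M=P+(\theta n)^{-1/2}G.
\]
Here $G$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it.

\begin{lemma}[Size of the Noise]\label{noise}
Consider the Gaussian block model, or the SBM with $\bar d\ge\log n$, and put $E=M-P$. The entries of $E$ above the diagonal are independent and centered. The off-diagonal variances in each row sum to at most $1/\theta$. For an absolute constant $C_*\ge1$, we have $\|E\|_2\le C_*/\sqrt\theta$ with probability $1-o(1)$.
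\end{lemma}

\begin{proof}
Only the last claim needs proof. In the Gaussian case it is the standard bound $\|G\|_2\le3\sqrt n$. For the SBM we use \cite[Corollary 3.12 and Remark 3.13]{BvH}: a symmetric matrix with independent centered entries bounded by one, and row variances summing to at most $v$, has norm above $C\sqrt v+u$ with probability at most $ne^{-u^2/C}$. Thus $\|W-\E W\|_2=O(\sqrt{\bar d})$ with probability $1-o(1)$. Finally, $\E W=qsP+r\mathbf 1\mathbf 1^T-(q+r)I$.
\end{proof}

\subsection{Matrix--Vector Products}

An algorithm chooses vectors $x_1,x_2,\dots$ adaptively and receives $y_t=Mx_t$. Precision matters for unweighted graphs, because the exact product of $W$ with $(1,2,4,\dots)$ reveals all of $W$. Our upper bounds make no use of this. They hold for real weights, and they allow the answers to be
\[
y_t=Mx_t+e_t,\qquad \max_i|e_t(i)|\le n^{-3},
\]
where $e_t$ is an arbitrary measurable function of $M,x_1,\dots,x_t$. Products computed with $O(\log n)$ bits are therefore sufficient.

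\section{Clustering via Folded Graph Filtering}\label{sec3}

\subsection{Folding a Single Signal}

Let $\Lambda(u)$ be the distance from $u$ to the nearest even integer. It takes values in $[0,1]$ and has slope $(-1)^j$ on $[j,j+1]$.

\begin{algorithm}[ht]
\caption{Folded Filtering}\label{A1}
\begin{algorithmic}
\STATE \textbf{Input:} products with $M$, number of rounds $T$, gain $B$.
\STATE 1. Draw $x_1=\xi\sim N(0,I_n)$ and independent $\omega_1,\dots,\omega_T$ uniform on $[0,1)$.
\STATE 2. For $t=1,\dots,T$, obtain $y_t=Mx_t$ and set $x_{t+1}(i)=\Lambda(By_t(i)+\omega_t)$.
\STATE 3. Give vertex $i$ the \emph{itinerary} $(\lfloor By_t(i)+\omega_t\rfloor)_{t\le T}$.
\STATE \textbf{Output:} the partition of the vertices by itinerary.
\end{algorithmic}
\end{algorithm}

Suppose $\|M-P\|_2\le\eps$ and $B\eps$ is small. Each product brings the vertices of a block to within about $\eps$ of a common value, so they usually receive the same symbol. Differences between blocks survive the product and are multiplied by $B$. The fold keeps the signal bounded, and hence also the noise in the next product.

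The $k$ block averages of $\xi$ have size $1/\sqrt s$, so neighboring averages are about $1/(k\sqrt s)=1/\sqrt{nk}$ apart. They should be told apart once $B^T\gg\sqrt{nk}$, which is \eqref{law} for $B\approx\sqrt\theta$.

This picture is not a proof. The noise is far larger than the differences being amplified, and it depends on the whole past of the iteration. It could cancel the difference between two given blocks. We therefore compare two \emph{runs} of the algorithm on the same matrix. Their noise terms differ by at most $\eps$ times the distance between the runs, however small that distance is.

\subsection{Separation of Runs and of Blocks}

In the next lemma, $D_t$ will be the distance between two runs and $d_t$ the part of it that is amplified.

\begin{lemma}[Separation of Runs]\label{cone}
Let $B\ge4$ and $\eta\ge0$. Suppose the nonnegative numbers $d_t,D_t$ satisfy $D_1\le8d_1$ and, for $t<T$,
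\[
d_{t+1}\ge B\Big(\frac{d_t}2-\frac{D_t}{64}-\eta\Big),\qquad
D_{t+1}\le B\Big(d_t+\frac{D_t}{64}+\eta\Big).
\]
Then $d_1\le\max\{8\eta,(4/B)^{T-1}d_T\}$.
\end{lemma}

It will follow that the symbols of all the blocks nearly determine $P\xi$, so that no single array of symbols is likely. Arrays in which many blocks resemble each other are then too few to carry much probability. Below, symbols lie in $\mathbb Z$ or in a cyclic group, and $|\cdot|$ is the usual distance to zero.

\begin{lemma}[Separation of Blocks]\label{count}
For $\alpha\in(0,1)$ and $A\ge1$, the following holds for all sufficiently large $K$. Let $B^T\ge K^T\sqrt{nk}$. Let $\ell=(\ell_t(a))_{t\le T,a\le k}$ be a random array of symbols and $\Omega$ an event. Assume:
\begin{enumerate}
\item[(i)] There is a fixed array $\ell^0$ such that, on $\Omega$, for every $t$,
\[
\frac1k\sum_a|\ell_t(a)-\ell^0_t(a)|\le A\min\{B,\,1+(AB)^t/\sqrt s\}.
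\]
\item[(ii)] $\Pr(\Omega,\ \ell=\ell')\le(A^T\sqrt s/B^T)^k$ for every array $\ell'$.
\end{enumerate}
Call blocks $a\ne b$ \emph{twins} if $\sum_t|\ell_t(a)-\ell_t(b)|\le AT$. Then the probability that $\Omega$ occurs and more than $\alpha k$ blocks have a twin is at most $\alpha$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{appA}.

\section{Consistency of the Algorithms}\label{sec4}

\subsection{Arbitrary Noise of Small Norm}

\begin{theorem}[Consistency of Folded Filtering]\label{fold}
For $\alpha\in(0,1)$ and $\kappa\ge1$ there are constants $C,K$ with the following property. Let $n\ge C$, let the partition be $\kappa$-balanced, and let $M$ be any real matrix with $\|M-P\|_2\le\eps$, where $0<\eps\log n\le C^{-2}$. Set
\[
T=\left\lceil\frac{\log(nk)}{2\log\big(1/(C\eps\log n)\big)}\right\rceil,\qquad B=K(nk)^{1/(2T)}.
\]
With probability at least $1-\alpha$, Algorithm~\ref{A1} misclusters at most $\alpha n$ vertices.
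\end{theorem}
\begin{proof} See Appendix~\ref{appB1}. \end{proof}

The itineraries can be grouped by radix sort. On an SBM graph with $m$ edges, the whole algorithm therefore takes $O((m+n)T)$ operations.

\subsection{Constant Signal-to-Noise Ratio}

The factor $\log n$ in Theorem~\ref{fold} pays for blocks that straddle a fold of $\Lambda$. A circle can be expanded without folds. For an integer $B$, define
\[
f(y)=\min\{1,4|y|\}\,(y/|y|)^B\quad(y\in\mathbb C\setminus\{0\}),\qquad f(0)=0.
\]
This map is $4B$-Lipschitz and satisfies $|f|\le1$. We apply it to vectors entrywise. A product with a complex vector counts as two real products.

\begin{algorithm}[ht]
\caption{Phase Filtering}\label{A2}
\begin{algorithmic}
\STATE \textbf{Input:} products with $M$, number of rounds $T$, integer gain $B$, number of pivots $h$.
\STATE 1. Draw $\xi\sim N(0,I_n)$ and set $x_1(i)=\exp(\ii\,\xi(i))$.
\STATE 2. For $t=1,\dots,T$, obtain $y_t=Mx_t$ and set $x_{t+1}=f(y_t)$.
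\STATE 3. Put $Y_i=(y_t(i))_{t\le T}$, and draw $h$ independent uniform vertices as pivots.
\STATE 4. Assign $i$ to the first pivot $p$ with $\|Y_i-Y_p\|_2\le2\sqrt T/B$, or to a singleton if there is none.
\STATE \textbf{Output:} the resulting partition.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Consistency of Phase Filtering]\label{phase}
For $\alpha\in(0,1)$ there are constants $C,K,H$ with the following property. Consider the Gaussian block model, or the SBM with $\bar d\ge\log n$. Suppose $n\ge C$, $\theta\ge C^2$ and $k\le\sqrt n/\log^2n$. Set
\[
T=\left\lceil\frac{\log(nk)}{\log(\theta/C)}\right\rceil,\qquad B=\lceil K(nk)^{1/(2T)}\rceil,\qquad h=Hk.
\]
Algorithm~\ref{A2} uses $2T$ real products. With probability at least $1-\alpha$, it misclusters at most $\alpha n$ vertices.
\end{theorem}
\begin{proof} See Appendix~\ref{appB2}. \end{proof}

In particular, the algorithm is consistent when $\theta\to\infty$, however slowly. Step 4 takes $O(nkT)$ operations, the order of one $k$-means iteration on the same points.

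\section{Optimality}\label{sec5}

\subsection{Deriving the Lower Bounds}

In this subsection the labeling $z$ is uniform among those with $k$ blocks of size $s$. Algorithms may be randomized and adaptive, know all the parameters, and have unlimited computing time. Constants are absolute and $n$ is sufficiently large.

\begin{theorem}[Lower Bound for Gaussian Weights]\label{gauss}
Consider the Gaussian block model with $\theta\ge3$ and $k\le n/\log n$. Suppose an algorithm uses $T$ exact real products, and its expected misclustered fraction is at most $\alpha\le1/5$. Then
\[
(C\theta\log^2\theta)^T\ge nk^{1-2\alpha}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{appC2}. \end{proof}

The difficulty is to show that the two terms of \eqref{law} add. An algorithm can concentrate its queries on a few blocks and learn those quickly, so the total information gathered is a poor measure of progress. We follow instead the information about how a random pair of blocks is split. This controls how far apart the block values of the next product can be, and hence how much that product reveals about all the labels.

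\begin{theorem}[Lower Bound for Unweighted Graphs]\label{bern}
Consider the SBM with $1/4\le r<q+r\le3/4$ and $k\le\sqrt n$. Suppose an algorithm receives $T$ exact products $Wx$, where the entries of each $x$ are integers of at most $n^{0.01}$ bits. If its expected misclustered fraction is at most $1/5$, then
\[
T\ge\frac{c\log n}{\log(2+k\theta)}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{appC3}. \end{proof}

\subsection{The Number of Products}

\begin{theorem}[Matrix--Vector Complexity of Clustering]\label{main}
Let there be $k\le n/\log n$ equal blocks, and suppose $\log\theta/\log\log n\to\infty$. The least number of products with which an algorithm can be consistent is
\[
\left\lceil(1+o(1))\frac{\log(nk)}{\log\theta}\right\rceil.
\]
This holds in the Gaussian block model, and also in the worst case over matrices with $\|M-P\|_2\le\theta^{-1/2}$. The same number suffices in the SBM.
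\end{theorem}

\begin{proof}
For the upper bounds, apply Theorem~\ref{fold} with $\eps=C_*/\sqrt\theta$ and with $\alpha$ tending to zero slowly enough. Lemma~\ref{noise} applies to the SBM because $\bar d\ge\theta\ge\log n$. The Gaussian lower bound is Theorem~\ref{gauss} with $\alpha=o(1)$. The Gaussian model with parameter $9\theta$ satisfies $\|M-P\|_2\le\theta^{-1/2}$ with probability $1-o(1)$, which gives the worst-case lower bound.
\end{proof}

\subsection{Special Cases}

\paragraph{Polynomial signal-to-noise ratio.}
Let $k=n^{a+o(1)}$ and $\theta=n^{b+o(1)}$, with $a<1$ and $b>0$. If $(1+a)/b$ is not an integer, the complexity in Theorem~\ref{main} is exactly $\lceil(1+a)/b\rceil$.

\paragraph{The dense model.}
Pydi and Dukkipati \cite{PD} treat fixed $q,r$ and $k=o(n^{1/3}/\log^{2/3}n)$. Then $\theta\asymp n/k^2$, and five products suffice throughout this range. Two suffice when $k\le n^{a}$ for a fixed $a<1/5$. The running time is linear in the number of edges.

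\paragraph{Polynomial filters.}
Theorem~\ref{fold} also applies to balanced block models with a general connectivity matrix. Let $X$ contain the $k$ leading eigenvectors of the normalized Laplacian $L$, and take $M=\tilde h(L)$ for a polynomial filter $\tilde h$. It is enough that $\|XX^T-P\|_2$ and the filter error $\|\tilde h(L)-XX^T\|_2$ are both $o(1/\log n)$. The analysis in \cite{PD} requires a filter error that is polynomially small in $n$.

\section{Conclusion}

For weakly consistent recovery of balanced blocks, the number of matrix--vector products depends on the number of communities only through $\log(nk)$. In the settings of Theorem~\ref{main}, finding any number of communities costs at most about twice as many products as finding two, and one random signal is enough.

Three gaps remain. When $\theta$ grows slowly, Theorems~\ref{phase} and~\ref{gauss} differ by a factor of two. Theorem~\ref{phase} needs a large constant $\theta$ and does not reach the Kesten--Stigum threshold. Finally, our lower bound for unweighted graphs covers only dense graphs, and has the right order only when $k\le\theta^{O(1)}$. The leading constant for such graphs may depend on the precision allowed.

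\appendix

\section{Proofs for Section~\ref{sec3}}\label{appA}

\subsection{Proof of Lemma~\ref{cone}}

Suppose $d_t\ge8\eta$ and $D_t\le8d_t$. Then $d_{t+1}\ge Bd_t/4\ge8\eta$ and $D_{t+1}\le\frac54Bd_t\le8d_{t+1}$. So if $d_1\ge8\eta$, induction gives $d_T\ge(B/4)^{T-1}d_1$. \qed

\subsection{Proof of Lemma~\ref{count}}

Here $C$ depends only on $A$. For $R\ge1$, the number of $u\in\mathbb Z^p$ with $\sum_i|u_i|\le vR$ is at most
\begin{equation}\label{lattice}
e^v\Big(\sum_{j\in\mathbb Z}e^{-|j|/R}\Big)^p\le e^v(3R)^p.
\end{equation}
The same bound holds over a cyclic group.

Put $N=B^T/\sqrt s$, so that $N\ge K^Tk$. Let $R_t$ be the right side of (i), and let $t_0\in\{1,\dots,T\}$ be the first $t$ with $(AB)^t\ge\sqrt s$. We have $R_t\le2A$ before $t_0$, $R_{t_0}\le2A(AB)^{t_0}/\sqrt s$, and $R_t\le AB$ afterwards. Hence $\prod_tR_t\le(2A^2)^TN$.

Suppose more than $\alpha k$ blocks have a twin. Two-color a spanning forest of the twin graph on these blocks. The larger color class contains a set $J$ of $j=\lceil\alpha k/2\rceil$ blocks, each with a twin outside $J$.

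We count the arrays that satisfy (i) and admit such a set. There are at most $2^k$ choices of $J$ and $k^j$ choices of twins. By \eqref{lattice}, there are at most $C^{Tj}$ choices for the differences between the blocks of $J$ and their twins, and at most $\prod_te^k(3R_t)^{k-j}$ choices for the symbols outside $J$. The total is at most $C^{Tk}k^jN^{k-j}$. By (ii), the probability in question is at most
\[
C^{Tk}k^jN^{k-j}\,(A^T/N)^k=(CA)^{Tk}(k/N)^j\le(CAK^{-\alpha/2})^{Tk}.
\]
This is at most $\alpha$ when $K$ is large. \qed

\section{Proofs for Section~\ref{sec4}}

Throughout this appendix, $E=M-P$, $m_t=Px_t$ and $\rho=B^{-T}$. It suffices to bound the misclustered fraction and the failure probability by constant multiples of $\alpha$.

Write $\xi=g+\xi^\perp$ with $g=P\xi$. The values $g(a)\sim N(0,1/|S_a|)$ are independent of each other and of $\xi^\perp$. Since $\E\|g\|^2=1/s$,
\begin{equation}\label{gsize}
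\Pr\big(\|g\|>(\alpha s)^{-1/2}\big)\le\alpha.
\end{equation}
The density of $(g(a))_a$ is at most $(\kappa s/2\pi)^{k/2}$. A ball of radius $u$ for $\|\cdot\|$ lies in a Euclidean ball of radius $u\sqrt{\kappa k}$ in $\mathbb R^k$, whose volume is at most $(2\pi e\kappa u^2)^{k/2}$. Thus, for every block-constant $g'$,
\begin{equation}\label{ball}
\Pr(\|g-g'\|\le u)\le(\sqrt e\,\kappa\sqrt s\,u)^k.
\end{equation}

We will compare two runs that differ only in $g$, marking the second by primes. Put
\[
D_t=\|x_t-x_t'\|,\qquad b_t=(y_t-m_t)-(y_t'-m_t').
\]
In both proofs $\eps\le1/64$ and $\rho\ge n^{-3}$, so
\begin{equation}\label{bt}
\|b_t\|\le\eps D_t+2\rho,\qquad \|y_t-y_t'\|\le2D_t+2n^{-3}.
\end{equation}

\subsection{Proof of Theorem~\ref{fold}}\label{appB1}

We first choose $K$ large in terms of $\alpha$ and $\kappa$, and then $C\ge K$ large. The definitions give
\[
B\eps\le\frac K{C\log n},\qquad B\le Kn,\qquad T\le1+\frac{\log(nk)}{2\log C}.
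\]
In particular $B^T=K^T\sqrt{nk}\le Knk\le n^3$, and $T\log B\le3\log n$.

\paragraph{Step 1: vertices follow their blocks.}
Define $\ell_t(a)=\lfloor Bm_t(a)+\omega_t\rfloor$. Call $(i,t)$ a \emph{stray} if $\lfloor By_t(i)+\omega_t\rfloor\ne\ell_t(z_i)$. The shift $\omega_t$ is independent of $(x_t,y_t)$, so the conditional probability of a stray is at most $B|y_t(i)-m_t(i)|$. Since $\E\|x_t\|\le1$, the expected number of strays is at most
\[
nTB(\eps+n^{-3})\le\frac{6Kn}{C\log B}.
\]
Let $\Omega$ be the event that there are at most $\alpha n/(8\kappa\log B)$ strays and that $\|g\|\le(\alpha s)^{-1/2}$. For large $C$, Markov's inequality and \eqref{gsize} give $\Pr(\Omega)\ge1-2\alpha$.

Call $(a,t)$ \emph{split} if more than one eighth of $S_a$ strays at time $t$. On $\Omega$ there are at most $k/\log B$ split pairs.

Now fix $\xi^\perp$ and all the shifts, so that the run is a function of $g$. We verify the hypotheses of Lemma~\ref{count} for this conditional law, with $A$ depending only on $\alpha$ and $\kappa$.

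\paragraph{Step 2: hypothesis (i).}
Consider two runs in $\Omega$. We have $D_1\le2(\alpha s)^{-1/2}$, and $D_{t+1}\le B(2D_t+2n^{-3})$ by \eqref{bt}. Also $D_t\le1$ for $t\ge2$. Therefore
\[
D_t\le2\alpha^{-1/2}\min\{1,(3B)^{t-1}/\sqrt s\}.
\]
Moreover $\frac1k\sum_a|\ell_t(a)-\ell_t'(a)|\le1+\sqrt\kappa\,BD_t$. So (i) holds with $\ell^0$ the array of any one run in $\Omega$.

\paragraph{Step 3: hypothesis (ii).}
The \emph{record} of a run consists of its array $\ell$, its set of split pairs, and the integer $\lfloor m_t(a)/\rho\rfloor$ for each split pair. On $\Omega$ we have $|m_t(a)|\le\sqrt{\kappa k/\alpha}$, so each such integer has at most $B^{3T}$ possible values. A given array thus belongs to at most
\[
2^{kT}B^{3Tk/\log B}=(2e^3)^{kT}
\]
records of runs in $\Omega$.

Take two runs with the same record. Put $\delta_t=m_t-m_t'$ and $d_t=\|\delta_t\|$. Since $\Lambda$ is $1$-Lipschitz,
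\begin{equation}\label{slope}
x_{t+1}(i)-x_{t+1}'(i)=Bc_i\,(\delta_t(i)+b_t(i))
\end{equation}
for some $c_i\in[-1,1]$. Hence $D_{t+1}\le B(d_t+\|b_t\|)$.

If $(a,t)$ is not split, at least three quarters of $S_a$ strays in neither run at time $t$. For those vertices both arguments of $\Lambda$ lie in $[\ell_t(a),\ell_t(a)+1)$, and we can take $c_i=(-1)^{\ell_t(a)}$. The average of $c_i$ over $S_a$ then has absolute value at least $1/2$. Averaging \eqref{slope} gives
\[
|\delta_t(a)|\le\frac2B|\delta_{t+1}(a)|+2(P|b_t|)(a).
\]
If $(a,t)$ is split, equality of the records gives $|\delta_t(a)|\le\rho$. Taking norms,
\[
d_t\le\frac2Bd_{t+1}+2\|b_t\|+\rho.
\]
By \eqref{bt}, Lemma~\ref{cone} applies with $\eta=3\rho$. Here $D_1=d_1=\|g-g'\|$, and $d_T\le1/B$ because the last symbols agree. We conclude that $\|g-g'\|\le24^TB^{-T}$. By \eqref{ball}, each record has probability at most $(\sqrt e\,\kappa\sqrt s\,24^TB^{-T})^k$. Multiplying by the number of records proves (ii).

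\paragraph{Step 4: conclusion.}
Apply Lemma~\ref{count} and integrate over $\xi^\perp$ and the shifts. With probability at least $1-3\alpha$, the event $\Omega$ occurs and at most $\alpha k$ blocks have a twin. The other blocks have distinct sequences $(\ell_t(a))_t$. Match each of them to the part with that itinerary. A vertex is then misclustered only if it strays at some time or its block has a twin. There are at most $(1+\kappa)\alpha n$ such vertices. \qed

\subsection{Proof of Theorem~\ref{phase}}\label{appB2}

Put $\eps=C_*/\sqrt\theta$ and $\delta=B(\eps+n^{-2})$. We first fix a small absolute constant $c_0$ and set $H=\lceil2\log(1/\alpha)\rceil$. We then choose $K$ large, and finally $C\ge4K^2$ large. Since $B\le2K\sqrt{\theta/C}$ and $B\le2Kn$, the last choice makes $\delta$ as small as we wish. We also have $T\le\log n$ and $B^T\le(2K)^T\sqrt{nk}\le n^3$.

Call vertex $i$ \emph{quiet} at time $t$ if $|y_t(i)-m_t(i)|\le c_0/B$.

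\paragraph{Step 1: every block is mostly quiet.}
We claim that, with probability $1-o(1)$, at least $(1-c_0)s$ vertices of every block are quiet at every time $t\le T$. The spectral norm alone does not give this, since the noise could concentrate on one block.

Condition on $x_1$. Let $\mathcal N$ be the set of sequences $(\hat m_t)_{t\le T}$ of block-constant vectors whose real and imaginary parts lie in $n^{-3}\mathbb Z\cap[-1,1]$. Then $|\mathcal N|\le(3n^3)^{2kT}$. Fix $\hat m\in\mathcal N$ and a block $a$. Let $Q$ set the coordinates in $S_a$ to zero, and define
\[
u_1=Qx_1,\qquad u_{t+1}=Qf(\hat m_t+Eu_t).
\]
These vectors have entries of modulus at most one, and depend on $E$ only through $QEQ$. Given $QEQ$, the variables $(Eu_t)(i)$, $i\in S_a$, are independent and centered, with variance at most $\eps^2$. Each exceeds $c_0/(2B)$ in modulus with probability at most $4\delta^2/c_0^2\le c_0/4$. By Hoeffding's inequality, at most $c_0s/2$ of them do so, except with probability $e^{-c_0^2s/8}$. Since $s\ge k\log^4n$, a union bound makes this true for all $\hat m$, $a$ and $t$ with probability $1-o(1)$.

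Assume also $\|E\|_2\le\eps$, and choose $\hat m\in\mathcal N$ within $n^{-3}$ entrywise of the actual block averages. Then
\[
\|x_{t+1}-u_{t+1}\|_2\le\sqrt s+4B\big(2n^{-5/2}+\eps\|x_t-u_t\|_2\big)\le2\sqrt s+\tfrac12\|x_t-u_t\|_2.
\]
So $\|x_t-u_t\|_2\le4\sqrt s$ for all $t$. Now
\[
y_t-m_t=Eu_t+\big[E(x_t-u_t)+e_t\big].
\]
The bracket has Euclidean norm at most $4\delta\sqrt s/B$. At most $64\delta^2s/c_0^2\le c_0s/2$ of its entries exceed $c_0/(2B)$. This proves the claim.

\paragraph{Step 2: block averages stay away from zero.}
Since $\E x_1(i)=e^{-1/2}>1/2$, Hoeffding's inequality gives $|m_1(a)|\ge1/2$ for all $a$, with probability $1-o(1)$. Suppose $|m_t(a)|\ge1/2$. Then $|f(m_t(a))|=1$, and each quiet vertex of $S_a$ satisfies $|x_{t+1}(i)-f(m_t(a))|\le4c_0$. Step 1 gives
\begin{equation}\label{coh}
|m_{t+1}(a)-f(m_t(a))|\le6c_0.
\end{equation}
By induction, $1/2\le|m_t(a)|\le1$ for all $a$ and $t$.

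Let $\Omega$ be the event that these bounds and the claim of Step 1 hold, that $\|E\|_2\le\eps$, and that $\|g\|\le(\alpha s)^{-1/2}$. Then $\Pr(\Omega)\ge1-2\alpha$.

\paragraph{Step 3: few blocks have twins.}
Fix $E$ and $\xi^\perp$. Divide the circle into $\lceil2\pi B/c_0\rceil$ equal arcs, indexed cyclically. Let $\ell_t(a)$ be the arc containing $\arg m_t(a)$. For complex $m,m'$ of modulus at least $1/2$,
\begin{equation}\label{arg}
|\arg(m/m')|\le\pi|m-m'|.
\end{equation}
Their symbols therefore differ by at most $1+O(B|m-m'|/c_0)$. For two runs in $\Omega$ we have $D_1\le2(\alpha s)^{-1/2}$, $D_{t+1}\le4B(2D_t+2n^{-3})$ and $D_t\le2$. Hypothesis (i) of Lemma~\ref{count} follows as in Appendix~\ref{appB1}.

For (ii), take two runs in $\Omega$ with the same array. Put $\varphi_t=\arg(m_t/m_t')$ and $d_t=\|\varphi_t\|$. Then $|\varphi_t(a)|\le c_0/B$.

Consider a vertex that is quiet in both runs at time $t$. Dropping indices, write $y=m+w$ and $y'=m'+w'$, so that $b=w-w'$. Put $\psi=\arg(1+w/m)$ and $\psi'=\arg(1+w'/m')$. Then
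\[
f(y)=f(m)e^{\ii B\psi},\qquad f(y')=f(m)e^{\ii B(\psi'-\varphi)}.
\]
Both exponents are $O(c_0)$, and $|\psi-\psi'|=O(|b|+c_0|m-m'|)$. Together with \eqref{arg}, this gives
\[
|f(y)-f(y')-\ii B\varphi f(m)|=O\big(B(c_0|m-m'|+|b|)\big).
\]
At the other vertices the left side is $O(B(|m-m'|+|b|))$, by the Lipschitz bound. These vertices form at most a fraction $2c_0$ of each block. All the implied constants here are absolute. Hence, by \eqref{bt},
\begin{equation}\label{lin}
x_{t+1}-x_{t+1}'=\ii B\varphi_tf(m_t)+B\,\Xi_t,\qquad
\|\Xi_t\|\le C_1(\sqrt{c_0}\,D_t+\|b_t\|)\le\frac{D_t}{64}+2C_1\rho,
\end{equation}
where $C_1$ is absolute and $c_0,\eps$ are small enough.

It follows that $D_{t+1}\le B(d_t+\|\Xi_t\|)$. Next, average \eqref{lin} over a block, multiply by $\overline{m_{t+1}}$, and take imaginary parts. The left side becomes $|m_{t+1}||m_{t+1}'|\sin\varphi_{t+1}$. On the right, $\operatorname{Re}(\overline{m_{t+1}}f(m_t))\ge1/2$ by \eqref{coh}. So $|\varphi_{t+1}|\ge B(|\varphi_t|/2-|P\Xi_t|)$ entrywise, and
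\[
d_{t+1}\ge B(d_t/2-\|\Xi_t\|).
\]
On $\Omega$ we have $|g(a)|\le\sqrt{k/(\alpha s)}\le1$. Since $m_1/m_1'=e^{\ii(g-g')}$, it follows that $\varphi_1=g-g'$ and $D_1\le d_1$. Lemma~\ref{cone} gives $\|g-g'\|\le\max\{16C_1,4^T\}B^{-T}$, and \eqref{ball} proves (ii).

By Lemma~\ref{count}, with probability at least $1-3\alpha$, the event $\Omega$ occurs and at most $\alpha k$ blocks have a twin.

\paragraph{Step 4: the pivots.}
Put $\mu_a=(m_t(a))_{t\le T}$ and $R=\sqrt T/B$. By \eqref{arg} and the Cauchy--Schwarz inequality, blocks with $\|\mu_a-\mu_b\|_2\le6R$ are twins, provided $A$ was taken larger than a constant multiple of $1/c_0$.

Call $i$ \emph{typical} if $\|Y_i-\mu_{z_i}\|_2\le R$. Since $\|y_t-m_t\|\le\delta/B$ for every $t$, at most $\delta^2n$ vertices are atypical. The expected number of atypical pivots is at most $Hk\delta^2\le\alpha^2k$. The expected number of blocks without a pivot is at most $ke^{-H}\le\alpha^2k$. With probability at least $1-2\alpha$, both numbers are at most $\alpha k$.

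Discard every block that has a twin, contains no pivot, or contains an atypical pivot. Discard also every other block $a$ with $\|\mu_a-Y_p\|_2\le3R$ for an atypical pivot $p$. Each $p$ removes at most one block in this way, since two such blocks would be twins. In all, at most $4\alpha k$ blocks are discarded.

A typical vertex of a remaining block is within $2R$ of every pivot in its own block, and of no other pivot. So all typical vertices of that block are assigned to its first pivot. At most $(4\alpha+\delta^2)n$ vertices are misclustered. \qed

\section{Proofs for Section~\ref{sec5}}

In this appendix $c$ and $C$ are absolute constants that may change between lines. We use the entropy inequality
\begin{equation}\label{DV}
\E_\nu F\le\mathrm{KL}(\nu\|\nu')+\log\E_{\nu'}e^F.
\end{equation}

\subsection{Reduction to a Pair of Blocks}

Choose distinct blocks $a,b$ uniformly, independently of everything else. Put $U=S_a\cup S_b$, and let $\sigma\in\{\pm1\}^U$ equal $1$ on $S_a$ and $-1$ on $S_b$. Let $\FF_0$ contain $a,b,U$, the labels outside $U$, and the internal randomness of the algorithm. Given $\FF_0$, the law $\pi$ of $\sigma$ is uniform on balanced sign vectors.

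For a filtration $(\FF_t)$, let $\KK_t$ be the relative entropy with respect to $\pi$ of the law of $\sigma$ given $\FF_t$. Then $\KK_0=0$ and $\KK_t\le2s\log2$. The increment $\E[\KK_t\mid\FF_{t-1}]-\KK_{t-1}$ is the conditional mutual information between $\sigma$ and the new observation. It is at most the expected relative entropy of the law of that observation given $\sigma$ with respect to any $\FF_{t-1}$-measurable law.

\begin{lemma}[Information about a Pair]\label{pair}
Suppose the output is $\FF_T$-measurable, the expected misclustered fraction is at most $1/5$, and $s$ is large. Then
\[
\E\min\{1,10(\KK_T+1)/s\}\ge1/3.
\]
In particular, $T\ge1$.
\end{lemma}

\begin{proof}
By Markov's inequality, with probability at least $1/3$ the misclustered fraction within $U$ is at most $0.3$. Fix the output and $U$. There are at most $(2s+1)^2$ choices for the intersections with $U$ of the parts matched to $a$ and $b$. For each choice, the event requires $\sigma$ to agree with a fixed sign vector on at least $70\%$ of $U$. The law $\pi$ is at most $2s+1$ times the uniform law on the cube. By Hoeffding's inequality, $\sigma$ must therefore lie in a set of $\pi$-measure at most $(2s+1)^3e^{-0.16s}\le e^{-s/10}$. By \eqref{DV}, the probability of this set given $\FF_T$ is at most $10(\KK_T+1)/s$.
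\end{proof}

\subsection{Proof of Theorem~\ref{gauss}}\label{appC2}

Since $T\ge1$, we may assume $\theta\le nk$.

\paragraph{Step 1: independent noise.}
We may take the queries $v_1,\dots,v_T$ to be orthonormal. Let $Q$ project onto the orthogonal complement of $v_1,\dots,v_{t-1}$. By symmetry of $M$, the earlier answers determine $(I-Q)Mv_t$. By rotation invariance and induction, given $z$ and those answers, $QGQ$ is a Gaussian matrix of the same type on the range of $Q$; see \cite{SER}. Hence $QGv_t\sim N(0,Q+v_tv_t^T)$. The answers can therefore be simulated from
\[
Y_t=\mu_t+\zeta_t,\qquad \mu_t=\sqrt{\theta n}\,Pv_t,\qquad \zeta_t\sim N(0,I_n)\text{ independent},
\]
by adding independent noise along $v_t$ and applying $Q$. We prove the bound for these observations. Let $\FF_t$ be generated by $\FF_0$ and $Y_1,\dots,Y_t$.

\paragraph{Step 2: the information about a pair grows geometrically.}
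Define
\[
\Delta_t=\mu_t(a)-\mu_t(b)=\frac{\sqrt{\theta n}}s\sum_{i\in U}v_t(i)\sigma_i,\qquad
V_t=\E[\Delta_t^2\mid\FF_{t-1}],\qquad
p_t=k\sum_{i\in U}v_t(i)^2.
\]
The variable $p_t$ is $\FF_{t-1}$-measurable. Since the pair is chosen independently of the run, $\E p_t=2$.

A sample from $\pi$ can be drawn by choosing a random perfect matching of $U$ and giving each matched pair opposite random signs. Thus, for fixed $v\in\mathbb R^U$, the sum $\langle v,\sigma\rangle$ is sub-Gaussian with variance proxy $2\|v\|_2^2$. It follows that $\E_\pi\exp(\langle v,\sigma\rangle^2/(8\|v\|_2^2))\le\sqrt2$. By \eqref{DV},
\begin{equation}\label{V}
V_t\le8\theta p_t(1+\KK_{t-1})/s.
\end{equation}
Given $\FF_{t-1}$, the mean $\mu_t$ is a known vector plus $\Delta_t\sigma/2$. Comparing with the Gaussian centered at the known vector gives
\[
\E[\KK_t\mid\FF_{t-1}]-\KK_{t-1}\le sV_t/4\le2\theta p_t(1+\KK_{t-1}).
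\]
Put $\Pi_t=\prod_{j\le t}(1+2\theta p_j)$. Then $(1+\KK_t)/\Pi_t$ is a nonnegative supermartingale starting at one. Its maximum $Z\ge1$ satisfies $\Pr(Z\ge x)\le1/x$, so $\E\log Z\le1$. Put $\Gamma=Z\prod_{t\le T}(1+2p_t)\ge1$. Then
\begin{equation}\label{Gam}
1+\KK_T\le Z\Pi_T\le\Gamma\theta^T,\qquad \E\log\Gamma\le1+T\log5.
\end{equation}
By Markov's inequality, $1+\KK_T\le(C\theta)^T$ with probability at least $0.9$. Lemma~\ref{pair} now gives
\begin{equation}\label{first}
(C\theta)^T\ge s.
\end{equation}

\paragraph{Step 3: the spread of the block values.}
Let $u_t=Z\Pi_t/s$. We have
\[
\frac{1+\KK_{t-1}}s\le\min\{3,u_{t-1}\}\le\frac{4u_{t-1}}{1+u_{t-1}}.
\]
Substituting in \eqref{V},
\[
1+V_t\le16\Big(1+\frac{2\theta p_tu_{t-1}}{1+u_{t-1}}\Big)=16\,\frac{1+u_t}{1+u_{t-1}}.
\]
The product over $t$ telescopes. Jensen's inequality and \eqref{Gam} yield
\begin{equation}\label{spread}
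\sum_{t\le T}\E\log(1+\Delta_t^2)\le T\log16+\E\log(1+u_T)\le\log(1+\theta^T/s)+CT.
\end{equation}

\paragraph{Step 4: the information about all labels.}
Write $\mathsf h$ for differential entropy. The function $(1+y^2)^{-1/2}(1+y^2/\theta)^{-1}$ has integral at most $C\log\theta$. Using it as a reference density, every real random variable $X$ with a density satisfies
\begin{equation}\label{ent}
\mathsf h(X)\le\tfrac12\E\log(1+X^2)+\E X^2/\theta+\log\log\theta+C.
\end{equation}
For each vertex $j$,
\[
\mathsf h(Y_t)\le\mathsf h(Y_t(j))+\sum_{i\ne j}\mathsf h(Y_t(i)-Y_t(j)).
\]
Average over $j$. Since $\|\mu_t\|^2\le\theta$, the first term contributes at most $\frac12\log(2\pi e(1+\theta))\le Cn$, and the average of $\E(Y_t(i)-Y_t(j))^2$ over all $i,j$ is at most $2\theta+2$. Apply \eqref{ent} to the differences, and separate the noise using $1+(x+w)^2\le2(1+x^2)(1+w^2)$. Because the blocks have equal sizes, we obtain
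\[
\mathsf h(Y_t)\le n\big[\tfrac12\E\log(1+\Delta_t^2)+\log\log\theta+C\big].
\]
Let $\hat z$ be the output. We have $I(z;\hat z)\le\sum_t(\mathsf h(Y_t)-\mathsf h(\zeta_t))$, so \eqref{spread} gives
\begin{equation}\label{Iup}
I(z;\hat z)\le\frac n2\big[\log(1+\theta^T/s)+T\log(C\log^2\theta)\big].
\end{equation}

On the other hand, $z$ has entropy at least $n\log k-n$. For a fixed output, at most $(n+1)^k2^nk^j$ labelings have exactly $j$ misclustered vertices: choose the matching, the misclustered set, and its labels. Since $k\le n/\log n$,
\[
I(z;\hat z)\ge(1-\alpha)n\log k-Cn.
\]
Comparing with \eqref{Iup} gives $k^{2-2\alpha}\le(C\log^2\theta)^T(1+\theta^T/s)$. By \eqref{first}, the last factor is at most $2(C\theta)^T/s$. Since $sk^{2-2\alpha}=nk^{1-2\alpha}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{bern}}\label{appC3}

Add to $\FF_0$ all entries of $W$ outside $U\times U$. They are conditionally independent of $\sigma$. Put $N=2s\ge\sqrt n$. Write the log-odds of $q+r$ and of $r$ as $\lambda+\gamma$ and $\lambda-\gamma$. Then $\gamma\le3q$, so $\vartheta:=\gamma^2N\le18k\theta$. We may assume $\vartheta\le N^{0.01}$, since otherwise $T\ge1$ proves the claim. We may also assume $T\le\log n$.

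\paragraph{Step 1: tiles.}
Divide $U$ into at most $2N/L$ groups of size at most $L=\lceil N^{1/8}\rceil$. A \emph{tile} is the set of vertex pairs between two given groups, or inside one group. There are at most $4N^2/L^2$ tiles. A product $Wx$ is determined by $\FF_0$ and at most $2L$ partial sums from each tile. These sums form a message with at most $e^\beta$ possible values, where $\beta\le CLN^{0.02}$.

Let $X$ be the vector of edge indicators of a tile, and let $\nu$ be the product law with log-odds $\lambda$. Given $\sigma$, the law of $X$ is proportional to $e^{\langle w,X\rangle}\nu$, where $w_{ij}=\gamma\sigma_i\sigma_j$. For a nonempty set $\Omega$ of values of $X$, let $\mu(\Omega)$ be the mean of $\nu$ conditioned on $\Omega$. Let $\mu_0$ be the mean of $\nu$, and define
\[
\Phi(\Omega)=\log(1/\nu(\Omega))-\|\mu(\Omega)-\mu_0\|_2^2.
\]
Hoeffding's lemma and \eqref{DV} give $\log(1/\nu(\Omega))\ge2\|\mu(\Omega)-\mu_0\|_2^2$. Hence $\Phi(\Omega)\ge\|\mu(\Omega)-\mu_0\|_2^2\ge0$.

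\paragraph{Step 2: revealing more to keep covariances bounded.}
Each tile carries a set $\Omega$ known to contain $X$, initially the whole cube. In a round, the possible messages partition $\Omega$. Among all refinements of this partition, choose one that minimizes $\E_0\Phi(\Omega')$. Here $\Omega'$ is the part containing $X$, and $\E_0$ refers to $\nu$ conditioned on $\Omega$. Reveal $\Omega'$ for every tile, and let $\FF_t$ contain everything revealed up to round $t$. Given $\sigma$ and $\FF_t$, the tiles remain independent, each conditioned on its own set.

Comparing with the unrefined partition gives $\E_0\Phi(\Omega')\le\Phi(\Omega)+\beta$. By minimality, splitting off a subset $F\subset\Omega'$ of relative measure $p$ cannot lower the objective. Therefore
\[
p\,\|\mu(F)-\mu(\Omega')\|_2^2\le p\log\frac1p+(1-p)\log\frac1{1-p}\le p\log\frac ep.
\]
Take $F=\{X\in\Omega':\langle v,X-\mu(\Omega')\rangle\ge u\}$, with $v$ a unit vector and $u>0$. We get $p\le e^{1-u^2}$. So, at all times, $\nu$ conditioned on the current set has covariance at most $CI$.

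Let $J$ be the covariance matrix of $\mu(\Omega')$ under $\E_0$. The preceding bounds give
\begin{equation}\label{J}
\|J\|_2\le C,\qquad \operatorname{tr}J\le\E_0\|\mu(\Omega')-\mu_0\|_2^2\le\Phi(\Omega)+\beta.
\end{equation}

\paragraph{Step 3: the information in one round.}
Put $\eta=\gamma L^2\le N^{-0.2}$. Given $\sigma$ and the past, the density of $X$ with respect to $\nu$ conditioned on $\Omega$ is
\[
1+\langle w,X-\mu(\Omega)\rangle+O(\eta^2)=1+O(\eta).
\]
This has two consequences. First, under the true law, $\E\Phi(\Omega')\le(1+C\eta)(\E\Phi(\Omega)+\beta)$. By induction and \eqref{J}, $\E\operatorname{tr}J\le CT\beta$. Second, the $\chi^2$-divergence between the law of $\Omega'$ given $\sigma$ and its law under $\E_0$ is at most $2w^TJw+C\eta^4$. This also bounds the relative entropy.

Let $\mathbf J$ be the direct sum of the matrices $J$ over the tiles. Let $\sigma^{(2)}=(\sigma_i\sigma_j)_{i<j}$, and put $\mathcal Q(\sigma)=\langle\sigma^{(2)},\mathbf J\sigma^{(2)}\rangle$. Summing over the tiles,
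\begin{equation}\label{round}
\E\KK_t-\E\KK_{t-1}\le2\gamma^2\E\mathcal Q(\sigma)+C\vartheta^2L^6.
\end{equation}

\paragraph{Step 4: bounding $\mathcal Q$.}
Let $u$ be a vector of independent uniform signs and $0\preceq H\preceq I/4$. Comparison with a Gaussian vector gives
\begin{equation}\label{quad}
\E e^{u^THu}\le\det(I-2H)^{-1/2}\le e^{2\operatorname{tr}H}.
\end{equation}
Suppose for the moment that $\sigma$ is uniform on the whole cube. The vector $\sigma^{(2)}$ is twice the average, over subsets $I\subset U$, of its restriction to pairs with exactly one end in $I$. That restriction is $u\otimes v$, where $u=\sigma_I$ and $v=\sigma_{U\setminus I}$ are independent.

For fixed $v$, the quantity $\langle u\otimes v,\mathbf J(u\otimes v)\rangle$ is a quadratic form in $u$ of norm at most $CN$. Its trace is a quadratic form in $v$, of norm at most $CN$ and trace at most $\operatorname{tr}\mathbf J$. Jensen's inequality over $I$, followed by two applications of \eqref{quad}, gives
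\[
\log\E e^{c\mathcal Q(\sigma)/N}\le C\operatorname{tr}\mathbf J/N.
\]
Passing from the cube to $\pi$ adds at most $\log(N+1)$ to the right side. Since $\mathbf J$ is $\FF_{t-1}$-measurable, \eqref{DV} gives
\[
\E[\mathcal Q(\sigma)\mid\FF_{t-1}]\le CN(\KK_{t-1}+\log N)+C\operatorname{tr}\mathbf J.
\]
By Step 3, $\gamma^2\E\operatorname{tr}\mathbf J\le C\vartheta TN^{1.02}/L\le N^{0.91}$. Substituting in \eqref{round},
\[
\E\KK_t\le(1+C\vartheta)\E\KK_{t-1}+N^{0.92}.
\]
Lemma~\ref{pair} requires $\E\KK_T\ge cN$. Hence $T(1+C\vartheta)^T\ge cN^{0.08}$, which gives $T\ge c\log n/\log(2+k\theta)$. \qed

\end{document}
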